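\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\San}{\mathsf{San}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Aux}{\mathsf{Aux}}
\newcommand{\score}{\mathsf{Score}}
\newcommand{\sel}{\mathsf{Select}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\head}[1]{\par\vspace{1ex}\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Anonymizing High-Dimensional Datasets Against Known Attacks\\
(How to Hide a Record from an Adversary Who Already Has It)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that high dimension does not prevent anonymization when the attacks are specified in advance and their only non-public input is the target's record, even the whole of it. Given $K$ such attacks and $Q$ counting queries over a finite record space, we construct a sanitizer that publishes a synthetic database with error $\alpha$ on every query, except with probability $\delta$. For every database and every individual in it, each attack succeeds with probability at most $e^\epsilon$ times its probability of success had she been left out, plus $\delta$. It suffices that the number of records $N$ exceed $K^3\log^2Q/(\alpha^6\epsilon^2)$ by a factor polylogarithmic in $N/\delta$. To preserve the low-order marginals of $M$ attributes against a fixed number of attacks, a number of records polylogarithmic in $M$ is therefore enough. Differential privacy needs about $\sqrt M$.

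The same number of records protects against all attacks at once if the adversary's belief about the other records is, for each target, one of $K$ distributions known to the publisher. Our sanitizers are not efficient, and their cost is exponential in the number of further secret bits that the adversary holds.
\end{abstract}

\section{Introduction}

An organization that wants outsiders to study its customers or patients would like to hand them a table of individual records. Narayanan and Shmatikov~\cite{NS} showed why this goes wrong when records have many attributes. An adversary who knows a few approximate facts about a person can find her row and read the rest of it. They proved this in a general model and demonstrated it on the Netflix Prize dataset.

Their theorems concern releases made of true rows, possibly perturbed. They leave open whether the obstacle is this way of publishing or the dimension itself. Can some other accurate table withstand an adversary who has auxiliary information about the target?

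Later work points to the dimension. Differential privacy~\cite{DMNS} cannot preserve even the frequencies of $M$ binary attributes with fewer than $\tilde\Omega(\sqrt M)$ records~\cite{BUV}. With fewer records, explicit attacks detect a member of the database in \emph{any} accurate release~\cite{DSSUV}. These attacks, however, use something that the adversary of~\cite{NS} does not have. They hold either a secret tracing key or a second record, from the same population, that the publisher has never seen. We prove that some such secret is necessary.

\head{Our contributions.}
The first contribution is a sanitizer that defeats any given list of $K$ attacks (Theorem~\ref{thm:main} and Corollary~\ref{cor:list}). An attack may read the target's entire record, consult any data known to the publisher, and compute for an unlimited time. If it compares a score of bounded length with a threshold, the threshold may be chosen with full knowledge of the database. The guarantee is the inequality of differential privacy, restricted to the listed attacks. It holds for every database and every individual, with no distributional assumption. The number of records needed is polynomial in $K$, $\log Q$, $1/\alpha$, $1/\epsilon$, $\log(1/\delta)$ and the length of the scores. The dimension enters only through the number $Q$ of statistics to be preserved.

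The dependence on $\delta$ matters. Publishing $k$ random rows already limits the advantage of every attack to $k/N$, but it exposes $k$ people completely. We can take $\delta$ far below $1/N$.

The second contribution is to relax the assumption that the publisher knows the attack (section~\ref{sec:unknown}). It is enough to know, for each target, $K$ possible beliefs of the adversary about the other rows. One sanitizer then resists every attack, including attacks designed for that sanitizer. Without assumptions on beliefs, there is also a single family of sanitizers that resists each fixed algorithm for all large $N$, provided $\ln Q\le N^{1/10}$.

The third contribution is an answer to the question above in the adversary model of~\cite{NS} (section~\ref{sec:case}). Fix any de-anonymization algorithm and any process that generates auxiliary information from the target's record. With the number of records above, there is an accurate release on which the algorithm does essentially no better than if its target had never contributed data. At an additional polynomial cost, the adversary may also look up noisy statistics such as the popularity of movies.

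\section{Related work}

Differentially private synthetic data can preserve $Q$ queries using a number of records polynomial in $\log Q$ and in the dimension~\cite{BLR,HR}. Polynomial dependence on the dimension is necessary~\cite{BUV}, and the attack of Dwork \emph{et al.}~\cite{DSSUV} needs only the target's record and one reference record. Even threshold queries require a number of records that grows with the domain~\cite{BNSV}. Levi and Dagan~\cite{LD} turn membership attacks into reconstruction attacks, for an adversary who is given the parameters of the population. Our results show that lower bounds which grow polynomially with $M$ for marginals, or with the domain for thresholds, cannot come from a fixed attack that sees only the target's record and the release.

Several papers obtain positive results by limiting the adversary's knowledge. Chawla \emph{et al.}~\cite{CDMSW} prevent isolation for particular data distributions. Kaplan \emph{et al.}~\cite{KMNS}, building on~\cite{Narcissus}, show that exact averages resist reconstruction under the prior used in fingerprinting codes, although membership inference remains possible. Haghifam, Smith and Ullman~\cite{HSU} prove that an attack on a noisy Gaussian mean may need many reference records to achieve constant advantage. They also observe that most practical attacks use knowledge of the population only to set a threshold. Theorem~\ref{thm:main} covers any given attack of that form with a finite-precision score. Izzo \emph{et al.}~\cite{Izzo} bound the additive advantage of a membership attack by adding noise. We know of no earlier result that avoids the dimension barrier for arbitrary databases, with $\delta\ll1/N$, against an arbitrary given attack that holds the full target record.

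Restricting the distinguishers in the definition of privacy is the idea behind computational differential privacy~\cite{MPRV}. Restricting the adversary's beliefs is the idea behind Pufferfish~\cite{KM} and coupled-worlds privacy~\cite{BGKS}, and Theorem~\ref{thm:belief} is a general feasibility result of that kind. Training against a given membership attack has been studied empirically~\cite{NSH}.

Our construction borrows two techniques. Splitting the data into blocks and privately polling their outputs is due to Nissim, Raskhodnikova and Smith~\cite{NRS}. Using one generation of blocks to answer queries for the next, which is affordable because $n$ blocks can answer nearly $n^2$ queries, comes from the private everlasting prediction of Naor \emph{et al.}~\cite{NNSY}. In those works the outputs of the blocks stay hidden. We publish one of them, and the step that permits this is a veto held by each record. The objective that implements the veto resembles the Lipschitz extensions used in node privacy~\cite{KNRS}. Its invariance under deletion is in the spirit of stable compression~\cite{LMNP}.

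\section{Model}
\label{sec:model}

\head{Database.}
Records come from a finite set $\XX$, for example the set of all vectors of $M$ ratings. A database is a non-empty multiset of records, and equal records count as different rows. We write $D-r$ and $D+r$ for deleting and adding one row.

Fix $N\ge2$. Let $\YY$ be the set of databases with at most $N$ rows, in some fixed order. A \emph{sanitizer} $\San$ is a randomized map from databases with $N-1$ or $N$ rows to $\YY$.

\head{Utility.}
Let $\FF$ be a finite, non-empty family of queries $f\colon\XX\to[0,1]$. Write $f(D)$ for the average of $f$ over the rows of $D$, and put
\[
\dist(D,D')=\max_{f\in\FF}|f(D)-f(D')|.
\]
Let $Q$ bound the number of distinct restrictions of queries in $\FF$ to any $N$ records. One can always take $Q=|\FF|$. For $w$-way marginals of $M$ binary attributes this is at most $(2M)^w$. For Boolean queries of VC dimension $v$, Sauer's lemma allows $Q=(N+1)^v$, whatever the size of $\XX$.

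\begin{definition}[Accuracy]
$\San$ is $(\alpha,\delta)$-accurate if $\Pr[\dist(\San(D),D)>\alpha]\le\delta$ for every input $D$.
\end{definition}

\head{Adversary model.}
An \emph{attack} is a function $A\colon\XX\times\YY\to[0,1]$. The value $A(r,y)$ is the probability that the adversary succeeds when the target's record is $r$ and the release is $y$. Success may mean declaring the target a member, guessing one of her attributes, or producing a record similar to hers.

The function is arbitrary. It can incorporate any randomized auxiliary information computed from $r$, and any outside data known to the publisher. An adversary who also holds $m$ secret bits, which may depend on the whole database, corresponds to a list of $2^m$ attacks.

\head{Privacy: formal definitions.}
A useful release allows predictions even about people who are not in the database. We therefore compare an attack's success with its success when the target's row is withheld.

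\begin{definition}[Security]
\label{def:secure}
$\San$ is $(\epsilon,\delta)$-secure against $A$ if, for every database $D$ with $N$ rows and every row $r$ of $D$,
\[
\EE\,A(r,\San(D))\le e^\epsilon\,\EE\,A(r,\San(D-r))+\delta.
\]
A $b$-bit scoring function is a map $\score\colon\XX\times\YY\to\{0,\dots,2^b-1\}$. We call $\San$ secure against $\score$ if it is secure against the attack $\mathbf 1[\score(r,y)\ge s]$ for every $s$.
\end{definition}

Since the inequality holds for all $D$, $r$ and $s$ together, the threshold $s$ may depend on $D$ and $r$ in any way. In the opposite direction we will need no restriction on the adversary.

\begin{definition}[Hiding absence]
$\San$ $(\epsilon,\delta)$-hides absence if, for all $D$ and $r$ as above and all $E\subseteq\YY$,
\[
\Pr[\San(D-r)\in E]\le e^\epsilon\Pr[\San(D)\in E]+\delta.
\]
\end{definition}

\section{Anonymization algorithm}
\label{sec:alg}

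The sanitizer works in rounds. Each row takes part in one round, as a member of one block, and each block proposes a synthetic database. A row first learns how it scores against the proposals of the previous round, which it had no part in producing. It then vetoes every release on which it would score unusually high. Each block proposes a release that balances accuracy against the vetoes of its members. Finally, one proposal is published at random.

\head{Algorithm 1: selection with vetoes.}
The input is a block $S$ of rows, possibly empty, and a set $B_r\subseteq\YY$ for each $r\in S$. Row $r$ \emph{vetoes} $y$ if $y\in B_r$. Define
\[
\Phi_S(y)=\min_U\Big(|S\setminus U|+\max_{f\in\FF}\Big|\sum_{r\in U}\big(f(r)-f(y)\big)\Big|\Big),
\]
where $U$ ranges over the subsets of $S$ containing no row that vetoes $y$. The output $\sel(S)$ is the first minimizer of $\Phi_S$ in the order on $\YY$.

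A veto can be overruled, but only by discarding the data of the row that cast it.

\head{Algorithm 2: the sanitizer.}
We are given $b$-bit scoring functions $\score_1,\dots,\score_K$, where $K,b\ge1$, and $\alpha,\epsilon,\delta\in(0,\frac12]$. Set
\[
L=\ln\frac{8NKb}{\delta},\quad
R=\Big\lceil\log_2\frac4\delta\Big\rceil,\quad
\gamma=\frac{\alpha}{12KR},\quad
\sigma=\frac{\gamma}{\sqrt{2L}},\quad
n=\Big\lceil\frac{8L\sqrt{NKb}}{\gamma\epsilon}\Big\rceil.
\]
The same values are used whether the input has $N-1$ or $N$ rows.

\begin{enumerate}
\item Place each row, independently and uniformly, in one of the blocks $S_{t,i}$, where $0\le t\le R$ and $1\le i\le n$.

\item In round $0$, set $B_r=\emptyset$ for the rows of that round, and let $y_{0,i}=\sel(S_{0,i})$ for each $i$.

\item For $t=1,\dots,R$, do the following.
\begin{enumerate}
\item For each row $r$ of round $t$ and each $j\le K$, let
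\[
h_{r,j}(s)=\frac1n\big|\{i:\score_j(r,y_{t-1,i})\ge s\}\big|.
\]
Run a binary search with initial endpoints $0$ and $2^b$. At the midpoint $s$, draw fresh noise $\xi\sim\mathcal N(0,\sigma^2)$. Move the lower endpoint to $s$ if $h_{r,j}(s)+\xi>2\gamma$, and the upper endpoint otherwise. After $b$ steps, call the lower endpoint the \emph{cutoff} $c_{r,j}$.
\item Set $B_r=\{y:\score_j(r,y)>c_{r,j}\text{ for some }j\}$.
\item Let $y_{t,i}=\sel(S_{t,i})$ for each $i$.
\end{enumerate}

\item Choose $t$ with probability $w_t=2^t/(2^{R+1}-1)$, choose $i$ uniformly, and publish $y_{t,i}$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Algorithm 2 is $(\epsilon,\delta)$-secure against each of $\score_1,\dots,\score_K$, and it $(\epsilon,\delta)$-hides absence. It is $(\alpha,\delta)$-accurate provided that
\begin{equation}
\label{eq:size}
N\ge C\,\frac{K^3\,b\,L^{10}\,(\ln Q+L)^2}{\alpha^6\epsilon^2},
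\end{equation}
where $C$ is an absolute constant.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Analysis: vetoes and cutoffs}

The key property of Algorithm 1 is that an overruled row has no effect at all on the outcome.

\begin{lemma}
\label{lem:veto}
If $r\in S$ vetoes $\sel(S)$, then $\sel(S)=\sel(S-r)$, where the other rows keep their veto sets.
\end{lemma}

\begin{proof}
For any $z\in\YY$, each set $U$ allowed in $\Phi_{S-r}(z)$ is allowed in $\Phi_S(z)$, where it costs exactly one more. Hence $\Phi_S(z)\le\Phi_{S-r}(z)+1$. If $r$ vetoes $z$, the allowed sets are the same and equality holds. So for $y=\sel(S)$ and every $z$,
\[
\Phi_{S-r}(z)\ge\Phi_S(z)-1\ge\Phi_S(y)-1=\Phi_{S-r}(y).
\]
The middle inequality is strict when $z$ precedes $y$. Thus $y$ is the first minimizer of $\Phi_{S-r}$.
\end{proof}

Vetoes cost little accuracy as long as some accurate release attracts few of them.

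\begin{lemma}
\label{lem:cost}
If $S$ is non-empty and a fraction $\nu$ of its rows veto $z\in\YY$, then
\[
\dist(\sel(S),S)\le\dist(z,S)+2\nu.
\]
\end{lemma}

\begin{proof}
Every term $f(r)-f(y)$ lies in $[-1,1]$, so its sums over $U$ and over $S$ differ by at most $|S\setminus U|$. This gives $|S|\,\dist(y,S)\le\Phi_S(y)$ for all $y$. Taking $U$ to be all the rows that do not veto $z$, it also gives $\Phi_S(z)\le|S|\,(\dist(z,S)+2\nu)$. Now use $\Phi_S(\sel(S))\le\Phi_S(z)$.
\end{proof}

Call a run of Algorithm 2 \emph{good} if every noise value satisfies $|\xi|\le\gamma$.

\begin{lemma}
\label{lem:cutoff}
For any placement of the rows, the run is good with probability at least $1-\delta/4$. In a good run, all cutoffs satisfy
\[
h_{r,j}(c_{r,j})\ge\gamma
\qquad\text{and}\qquad
h_{r,j}(c_{r,j}+1)\le3\gamma.
\]
\end{lemma}

\begin{proof}
There are at most $NKb$ noise values. Each exceeds $\gamma$ in absolute value with probability at most $2e^{-L}=\delta/(4NKb)$.

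Initially $h_{r,j}(0)=1$ and $h_{r,j}(2^b)=0$. In a good run, the lower endpoint moves only to points where $h_{r,j}>\gamma$, and the upper endpoint only to points where $h_{r,j}\le3\gamma$. After $b$ steps the endpoints are adjacent.
\end{proof}

\subsection{Analysis: privacy}

We use the standard guarantee for Gaussian noise under adaptive composition~\cite{BS}.

\begin{fact}
\label{fact:gauss}
Suppose at most $\ell$ adaptively chosen real queries are answered with independent $\mathcal N(0,\sigma^2)$ noise. Consider two inputs on which every possible query differs by at most $\Delta$, and let $\mu=\Delta\sqrt\ell/\sigma$. For every $\delta'\in(0,1)$, the probabilities $p,p'$ of any event determined by the answers and independent coins satisfy
\[
p\le\exp\big(\mu^2/2+\mu\sqrt{2\ln(1/\delta')}\big)\,p'+\delta'.
\]
\end{fact}

Fix $D$ and a row $r$. We compare the run on $D$, whose proposals are $y_{u,l}$, with the run on $D-r$, whose proposals are $y'_{u,l}$. Give the other rows the same placement in both runs. Condition on that placement, and on $r$ being placed in block $(t,i)$. Let the other rows use the same noise in both runs during rounds $0,\dots,t$. Then
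\begin{equation}
\label{eq:same}
y_{u,l}=y'_{u,l}\qquad\text{whenever }u\le t\text{ and }(u,l)\ne(t,i).
\end{equation}

\begin{lemma}
\label{lem:later}
For every $u>t$, every $l$ and every $E\subseteq\YY$,
\[
\Pr[y_{u,l}\in E]\le e^{\epsilon/2}\Pr[y'_{u,l}\in E]+\delta/4,
\]
and the same holds with the two runs exchanged.
\end{lemma}

\begin{proof}
Condition further on both runs through round $t$. By~\eqref{eq:same}, their lists of round-$t$ proposals differ in at most one entry. Round $t+1$ has the same rows in both runs. It consults this list only through at most $NKb$ adaptive noisy queries $h_{r',j}(s)$, each of which differs by at most $1/n$ between the runs. All later proposals are the same randomized function of the answers in both runs.

Apply Fact~\ref{fact:gauss} with $\delta'=\delta/4$ and
\[
\mu=\frac{\sqrt{NKb}}{n\sigma}\le\frac{\epsilon}{4\sqrt{2L}}.
\]
Since $\ln(4/\delta)\le L$, the exponent is at most $\epsilon/2$. Averaging over the first $t+1$ rounds finishes the proof.
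\end{proof}

\head{Security.}
Fix $j$ and $s$, and let $E=\{y:\score_j(r,y)\ge s\}$. Let $p_u$ and $p'_u$ be the expected fractions of round-$u$ proposals that lie in $E$ in the two runs. Under our conditioning, the published database lies in $E$ with probabilities
\[
P=\sum_uw_up_u\qquad\text{and}\qquad P'=\sum_uw_up'_u.
\]
Let $\rho=\Pr[y_{t,i}\in E,\ y'_{t,i}\notin E]$. By~\eqref{eq:same} and Lemma~\ref{lem:later},
\begin{equation}
\label{eq:split}
P\le\sum_{u\le t}w_up'_u+\frac{w_t\rho}{n}+e^{\epsilon/2}\sum_{u>t}w_up'_u+\frac\delta4.
\end{equation}
It remains to bound $w_t\rho/n$, which accounts for the proposal of $r$'s own block. If $t=0$, this term is at most $w_0\le2^{-R}\le\delta/4$.

Suppose $t\ge1$ and the event defining $\rho$ occurs. Then $y_{t,i}\ne y'_{t,i}$. The other rows of the block have the same veto sets in both runs, so Lemma~\ref{lem:veto} shows that $r$ does not veto $y_{t,i}$. Therefore
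\[
s\le\score_j(r,y_{t,i})\le c_{r,j}.
\]
If the run on $D$ is good, it follows that $h_{r,j}(s)\ge h_{r,j}(c_{r,j})\ge\gamma$. Now $h_{r,j}(s)$ is the fraction of round-$(t-1)$ proposals in $E$, and by~\eqref{eq:same} its expectation is $p'_{t-1}$. Markov's inequality and Lemma~\ref{lem:cutoff} give $\rho\le p'_{t-1}/\gamma+\delta/4$. Since $w_t=2w_{t-1}$ and $2/(n\gamma)\le\epsilon$,
\[
\frac{w_t\rho}{n}\le\epsilon\,w_{t-1}p'_{t-1}+\frac\delta4.
\]

In both cases, each term $w_up'_u$ in~\eqref{eq:split} ends up with a coefficient of at most $e^\epsilon$. Hence $P\le e^\epsilon P'+\delta$. Averaging over the placement of all rows proves security.

\head{Hiding absence.}
Let $E$ be arbitrary. Fix the placement of the other rows and the block $(u,l)$ chosen in step 4. For each placement of $r$ outside that block, \eqref{eq:same} or Lemma~\ref{lem:later} gives
\[
\Pr[y'_{u,l}\in E]\le e^{\epsilon/2}\Pr[y_{u,l}\in E\mid\text{placement of }r]+\delta/4.
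\]
These placements have total probability at least $1-1/n\ge1-\epsilon/8\ge e^{-\epsilon/2}$. Averaging over them gives $\Pr[y'_{u,l}\in E]\le e^\epsilon\Pr[y_{u,l}\in E]+\delta/4$, where $r$ is now placed at random. Average over $(u,l)$ and the placement of the other rows.

\subsection{Analysis: accuracy}

Let $D$ have $N-1$ or $N$ rows. Put
\[
G=(R+1)n,\qquad k=\frac{N}{4G},\qquad\eta=\frac{\alpha}{4(R+1)}.
\]
We have $R+1\le2L$, so $1/\eta\le8L/\alpha$ and $n\le384L^2K\sqrt{NKb}/(\alpha\epsilon)$. With $C=2^{36}$, condition~\eqref{eq:size} therefore implies
\[
k\ge(\ln Q+L)/\eta^2.
\]
In particular $G\le N$.

Each of the $G$ blocks has expected size at least $2k$. By the Chernoff bound, it has fewer than $k$ rows with probability at most $e^{-k/4}$. Given its size, it is a uniformly random subset of the rows. If that size is at least $k$, Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} shows that its distance from $D$ exceeds $\eta$ with probability at most $2Qe^{-2k\eta^2}$. As $2\eta^2\le1/4$, the probability that some block is empty or farther than $\eta$ from $D$ is at most
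\[
3GQe^{-2k\eta^2}\le3Ne^{-2L}\le\delta/2.
\]
So with probability at least $1-\delta$, every block is within $\eta$ of $D$ and the run is good. Assume this from now on.

Let $e_t=\max_i\dist(y_{t,i},D)$. There are no vetoes in round $0$, so Lemma~\ref{lem:cost} with $z=S_{0,i}$ gives $e_0\le\eta$.

Now let $S$ be a block of round $t\ge1$. By Lemma~\ref{lem:cutoff} and a union bound over $j$, each row of $S$ vetoes at most a fraction $3K\gamma$ of the previous round's proposals. By averaging, one of those proposals, $z$, is vetoed by at most a fraction $3K\gamma$ of $S$. Lemma~\ref{lem:cost} gives
\[
\dist(\sel(S),D)\le\eta+\dist(z,S)+6K\gamma\le e_{t-1}+2\eta+6K\gamma.
\]
By induction, every proposal is within $(2R+1)\eta+6KR\gamma\le\alpha$ of $D$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Analysis: general and unknown attacks}
\label{sec:unknown}

From here on, say that $N$ \emph{suffices for $K$ attacks} if~\eqref{eq:size} holds with $b=\lceil\log_2(1+1/\delta)\rceil$. Let $\mathcal S$ be the set of sanitizers that are $(\alpha,\delta)$-accurate and $(\epsilon,\delta)$-hide absence. A sanitizer is a finite table of probabilities, and these requirements are linear inequalities. Thus $\mathcal S$ is compact and convex.

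\begin{corollary}
\label{cor:list}
Suppose $N$ suffices for $K$ attacks. For any attacks $A_1,\dots,A_K$, some $\San\in\mathcal S$ is $(\epsilon,2\delta)$-secure against all of them.
\end{corollary}

\begin{proof}
Let $J=2^b-1\ge1/\delta$, and apply Theorem~\ref{thm:main} to $\score_j=\lfloor JA_j\rfloor$. The attack $\score_j/J$ is the average of $\mathbf 1[\score_j\ge s]$ over $s=1,\dots,J$, so the sanitizer is $(\epsilon,\delta)$-secure against it. Finally, $A_j-\delta\le\score_j/J\le A_j$.
\end{proof}

So far the attacks are chosen before the sanitizer. We can reverse the order if the publisher knows what the adversary may believe about the other rows.

\begin{theorem}
\label{thm:belief}
Suppose $N$ suffices for $K$ attacks. For each $r\in\XX$ and $j\le K$, let $\pi_{r,j}$ be any distribution on databases with $N-1$ rows. There is $\San\in\mathcal S$ such that for all $r$, all $j$ and all $E\subseteq\YY$,
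\[
\Pr_{D'\sim\pi_{r,j}}[\San(D'+r)\in E]\le e^\epsilon\Pr_{D'\sim\pi_{r,j}}[\San(D')\in E]+2\delta.
\]
\end{theorem}

\begin{proof}
Consider the game in which the publisher picks $\San\in\mathcal S$ and the adversary picks one of the finitely many triples $(r,j,E)$. The payoff is the left-hand probability minus $e^\epsilon$ times the right-hand one. It is linear in $\San$.

Given a mixed strategy of the adversary, let $A_j(r,y)$ be the conditional probability that $y\in E$ given $(r,j)$, or $0$ if that pair is never played. Take the sanitizer that Corollary~\ref{cor:list} provides for these attacks. Averaging its guarantee over $(r,j)$ and $D'\sim\pi_{r,j}$ shows that the expected payoff is at most $2\delta$. By the minimax theorem, one sanitizer in $\mathcal S$ holds every triple to a payoff of at most $2\delta$.
\end{proof}

For example, let the target's record and the other rows have any joint distribution known to the publisher, with arbitrary correlations. Let the adversary learn the target's record and an $m$-bit value, computed from all the rows by a process known to the publisher. Take $K=2^m$, and let $\pi_{r,j}$ be the adversary's posterior on the other rows. The theorem then bounds every test of whether the target was included.

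If we prefer to keep the database arbitrary, we can still let the attacks adapt to the sanitizer.

\begin{theorem}
\label{thm:fixed}
Suppose $N$ suffices for $K$ attacks. Let $A_1^{\San},\dots,A_K^{\San}$ be attacks that depend continuously on $\San\in\mathcal S$. Then some $\San\in\mathcal S$ is $(\epsilon,2\delta)$-secure against $A_1^{\San},\dots,A_K^{\San}$.
\end{theorem}

\begin{proof}
Map $\San$ to the set of members of $\mathcal S$ that are $(\epsilon,2\delta)$-secure against all the $A_j^{\San}$. This set is convex, and it is non-empty by Corollary~\ref{cor:list}. The graph of the map is closed, because it is defined by weak inequalities between continuous functions. Kakutani's fixed point theorem gives the result.
\end{proof}

This covers attacks that run the sanitizer a bounded number of times on databases of their own making. Their success probabilities are polynomials in the sanitizer's table.

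Finally, the list of attacks can be long enough to include any given algorithm eventually. Here records are encoded as bit strings.

\begin{corollary}
\label{cor:all}
Fix $\alpha$ and $\epsilon$, and let $\delta=N^{-\ln N}$. For all large $N$ and all $\XX,\FF$ with $\ln Q\le N^{1/10}$, one can choose a sanitizer in $\mathcal S$ so that the following holds. For every randomized algorithm there is an $N_0$, independent of $\XX$ and $\FF$, such that for $N\ge N_0$ the chosen sanitizer is $(\epsilon,2\delta)$-secure against that algorithm when it is given the target's record, the release, and any string of $\lfloor\frac15\log_2N\rfloor$ bits.
\end{corollary}

\begin{proof}
Enumerate all algorithms. List the acceptance probabilities of the first $\lfloor N^{1/20}\rfloor$, each with every string of the stated length. This gives $K\le N^{1/4}$ attacks. The right side of~\eqref{eq:size} is at most $N^{0.95}$ times a polylogarithmic factor, so Corollary~\ref{cor:list} applies for large $N$.
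\end{proof}

This is an existence statement, since we place no bound on the running time of the algorithms.

\section{Case study: the Netflix adversary}
\label{sec:case}

In the model of~\cite{NS}, the adversary receives $\Aux(r)$, where $\Aux$ is a randomized function of the target's record. Its algorithm reads $\Aux(r)$ and the release, and outputs either a record $r'$ or the symbol $\perp$. It succeeds if $\Sim(r,r')\ge\theta$, for a given similarity measure $\Sim$.

Their notion of $(\theta,\omega)$-deanonymization of a sample carries over to general releases as follows. The algorithm must succeed with probability at least $\omega$ when $r$ is in the sanitizer's input, and must output $\perp$ with probability at least $\omega$ when $r$ is withheld.

\begin{corollary}
\label{cor:netflix}
Fix any $\Aux$, $\Sim$, $\theta$ and de-anonymization algorithm, and suppose $N$ suffices for one attack. There is an $(\alpha,\delta)$-accurate sanitizer such that, for every $D$ with $N$ rows and every row $r$,
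\[
\Pr[\text{success on }\San(D)]\le e^\epsilon\Pr[\text{success on }\San(D-r)]+2\delta.
\]
In particular, the algorithm achieves $(\theta,\omega)$-deanonymization only if $\omega\le(e^\epsilon+2\delta)/(1+e^\epsilon)$.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:list} to the success probability, taken over $\Aux$ and the algorithm's coins. An output of $\perp$ is a failure, so $\omega\le e^\epsilon(1-\omega)+2\delta$.
\end{proof}

This holds even when $\Aux(r)=r$. It does not conflict with the theorems of~\cite{NS}, because the published rows need not be perturbed copies of true ones.

\head{Is the release still useful?}
Let $\FF$ consist of the joint frequencies of ratings for all pairs of $M$ movies. For constant $\alpha$ and $\epsilon$, and $\delta=N^{-\ln N}$, it is enough to have $N=(\log M)^{2+o(1)}$ subscribers.

Alternatively, let $\FF$ consist of the classification losses of a hypothesis class of VC dimension $v$. The best hypothesis on an $\alpha$-accurate release is within $2\alpha$ of the best on $D$. With the same parameters, $N=v^{2+o(1)}$ suffices on every finite domain. An attack on the trained hypothesis is itself an attack on the release, so it can be put on the list.

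These are asymptotic statements about additive error. Our constants give no guarantee at the size of the actual Netflix dataset.

\head{What if the adversary knows which movies are rare?}
The scoring rule of~\cite{NS} gives more weight to rare movies. Popularity figures that are public, or computed from the release, are already covered. We can also allow private lookups.

After seeing $r$ and the release, let the adversary adaptively choose $m$ queries $f\in\FF$. For each, it receives $f(D-r)$ plus independent Laplace noise of scale $\tau$, whether or not $r$ was included. The publisher sees neither the queries nor the answers.

\begin{corollary}
\label{cor:lookup}
Fix such an adversary. Suppose $\alpha\le\epsilon\tau/(2m)$ and $N$ suffices for one attack. There is an $(\alpha,\delta)$-accurate sanitizer for which this adversary's success probabilities satisfy the inequality of Definition~\ref{def:secure} with parameters $(3\epsilon,8\delta)$.
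\end{corollary}

\begin{proof}
Let $A(r,y;Z)$ be the success probability when the lookups are answered from a database $Z$. Comparing Laplace densities answer by answer gives
\[
A(r,y;Z)\le e^{m\,\dist(Z,Z')/\tau}A(r,y;Z').
\]
Apply Corollary~\ref{cor:list} to $A^*(r,y)=A(r,y;y)$, which answers the lookups from the release itself.

We have $\dist(D,D-r)\le1/N\le\alpha$. So each of $y=\San(D)$ and $y'=\San(D-r)$ is within $2\alpha\le\epsilon\tau/m$ of $D-r$, except with probability $\delta$. Therefore
\begin{align*}
\EE\,A(r,y;D-r)&\le e^\epsilon\,\EE\,A^*(r,y)+\delta,\\
\EE\,A^*(r,y)&\le e^\epsilon\,\EE\,A^*(r,y')+2\delta,\\
\EE\,A^*(r,y')&\le e^\epsilon\,\EE\,A(r,y';D-r)+\delta.
\end{align*}
Combine these and use $1+2e^\epsilon+e^{2\epsilon}\le8$.
\end{proof}

For secret knowledge of this statistical kind, the number of records needed is polynomial in $m/\tau$.

\head{What if the adversary knows a second record?}
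If the publisher also knows which record this is, as with a public IMDb profile, it is simply part of the attack. If not, the dimension barrier returns. The next proposition is the attack of Dwork \emph{et al.}~\cite{DSSUV} in our notation, and appendix~\ref{app:second} proves it for completeness. Write $\bar y$ for the average row of $y$.

\begin{proposition}
\label{prop:second}
Let $\XX=\{-1,1\}^M$, and let $\FF$ contain the frequency of each attribute. Put $\kappa=1/(6(N+2))$, and assume $\alpha\le1/24$, $\epsilon\le1$, $\delta\le\kappa/4$ and $M\ge8\kappa^{-2}\ln(12/\kappa)$. No $(\alpha,\delta)$-accurate sanitizer is $(\epsilon,\delta)$-secure against all of the attacks
\[
A_{r_0}(r,y)=\mathbf 1[\langle r-r_0,\bar y\rangle\ge\kappa M],\qquad r_0\in\XX.
\]
\end{proposition}

For attribute frequencies, then, polylogarithmically many rows defeat a given attack that holds the target's record. If the attack also holds one record unknown to the publisher, about $\sqrt M$ rows may be necessary.

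\section{Conclusions}

Against any short list of attacks whose only non-public input is the target's record, high-dimensional micro-data can be replaced by accurate synthetic data with a worst-case guarantee for every individual. The number of records needed is governed by the statistics to be preserved. The polynomial cost of dimension in differential privacy comes from what the adversary secretly knows beyond the target's record.

The result has limits. The sanitizer searches an exponentially large space, and known hardness results for private synthetic data~\cite{UV} suggest that this will be difficult to avoid in general. We prove no composition theorem for repeated releases. A publisher who cannot bound the adversary's secrets still needs differential privacy.

We also do not determine how many arbitrary secret bits can be tolerated. Corollary~\ref{cor:all} allows a constant times $\log N$, while Proposition~\ref{prop:second} shows that $O(N^2\log N)$ can be too many. Whether $N^{\Omega(1)}$ bits can be tolerated is the main question left open.

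\begin{thebibliography}{99}
\small

\bibitem{BGKS} R.~Bassily, A.~Groce, J.~Katz, and A.~Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In \emph{FOCS}, 2013.

\bibitem{BLR} A.~Blum, K.~Ligett, and A.~Roth. A learning theory approach to non-interactive database privacy. In \emph{STOC}, 2008.

\bibitem{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem{CDMSW} S.~Chawla, C.~Dwork, F.~McSherry, A.~Smith, and H.~Wee. Toward privacy in public databases. In \emph{TCC}, 2005.

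\bibitem{Narcissus} E.~Cohen, H.~Kaplan, Y.~Mansour, S.~Moran, K.~Nissim, U.~Stemmer, and E.~Tsfadia. Data reconstruction: When you see it and when you don't. arXiv:2405.15753, 2024.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem{HSU} M.~Haghifam, A.~Smith, and J.~Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

\bibitem{HR} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ American Statistical Association}, 58:13--30, 1963.

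\bibitem{Izzo} Z.~Izzo, J.~Yoon, S.~Ar{\i}k, and J.~Zou. Provable membership inference privacy. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem{KMNS} H.~Kaplan, Y.~Mansour, K.~Nissim, and U.~Stemmer. Bayesian perspective on memorization and reconstruction. arXiv:2505.23658, 2025.

\bibitem{KNRS} S.~Kasiviswanathan, K.~Nissim, S.~Raskhodnikova, and A.~Smith. Analyzing graphs with node differential privacy. In \emph{TCC}, 2013.

\bibitem{KM} D.~Kifer and A.~Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. \emph{ACM Transactions on Database Systems}, 39(1), 2014.

\bibitem{LD} A.~Levi and Y.~Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680, 2026.

\bibitem{LMNP} R.~Livni, S.~Moran, K.~Nissim, and C.~Pabbaraju. Credit attribution and stable compression. In \emph{NeurIPS}, 2024.

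\bibitem{MPRV} I.~Mironov, O.~Pandey, O.~Reingold, and S.~Vadhan. Computational differential privacy. In \emph{CRYPTO}, 2009.

\bibitem{NNSY} M.~Naor, K.~Nissim, U.~Stemmer, and C.~Yan. Private everlasting prediction. arXiv:2305.09579, 2023.

\bibitem{NS} A.~Narayanan and V.~Shmatikov. Robust de-anonymization of large datasets (How to break anonymity of the Netflix Prize dataset). arXiv:cs/0610105. Conference version in \emph{IEEE Symposium on Security and Privacy}, 2008.

\bibitem{NSH} M.~Nasr, R.~Shokri, and A.~Houmansadr. Machine learning with membership privacy using adversarial regularization. In \emph{CCS}, 2018.

\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem{UV} J.~Ullman and S.~Vadhan. PCPs and the hardness of generating private synthetic data. In \emph{TCC}, 2011.

\end{thebibliography}

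\appendix

\section{Glossary of terms}

\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\
\hline
$N$, $M$ & Numbers of rows and of attributes\\
$\XX$, $\YY$ & Possible records and possible releases\\
$\FF$, $Q$ & Queries, and a bound on their distinct restrictions to $N$ records\\
$\alpha$ & Additive error of the release\\
$\epsilon$, $\delta$ & Privacy parameters ($\delta$ also bounds the chance of inaccuracy)\\
$K$, $b$ & Number of attacks, and bits in a score\\
$R$, $n$ & Index of the last round, and blocks per round\\
$c_{r,j}$, $B_r$ & Cutoffs and veto set of row $r$\\
$\gamma$ & Frequency scale below which a score counts as unusual\\
$w_t$ & Probability of publishing a proposal from round $t$\\
\hline
\end{tabular}

\section{The attack with a second record}
\label{app:second}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Draw $p$ uniformly from $[-1,1]^M$. Given $p$, draw $r_0$ and the $N$ rows of $D$ independently from the product distribution with mean $p$. Let $r$ be a uniformly random row of $D$, and let $y=\San(D)$.

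Accuracy gives $\EE\|\bar y-\bar D\|_\infty\le2\alpha+2\delta\le1/6$. Also $\EE\|\bar D\|_2^2\ge\EE\|p\|_2^2=M/3$. Hence $\EE\langle\bar D,\bar y\rangle\ge M/6$.

By Laplace's rule of succession, $\EE[r_0\mid D]=\frac{N}{N+2}\bar D$. Given $D$, the release $y$ is independent of $r_0$ and $r$. So $Z=\langle r-r_0,\bar y\rangle/M$ satisfies
\[
\EE Z=\frac{2}{N+2}\cdot\frac{\EE\langle\bar D,\bar y\rangle}{M}\ge2\kappa.
\]
Since $Z\le2$, we get $\Pr[Z\ge\kappa]\ge\kappa/2$.

Now define $Z'$ in the same way from $y'=\San(D-r)$. Given $p$ and $y'$, it is an average of $M$ independent mean-zero terms in $[-2,2]$. By Hoeffding's inequality, $\Pr[Z'\ge\kappa]\le e^{-M\kappa^2/8}\le\kappa/12$.

Security against every $A_{r_0}$, averaged over $D$, $r$ and $r_0$, would give $\kappa/2\le e\kappa/12+\kappa/4$. This is false.
\end{proof}

\end{document}
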